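# Negative Binomial Point Processes and the Diggle–Milne Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all the ways in which a point process without fixed atoms can have a negative binomial count in every bounded set. The possible count laws are indexed by a measure, a constant and a function, subject to one sharp inequality. Those not given by the gamma-Poisson process are realized by a single construction based on the beta process. We then settle the 1983 conjecture of Diggle and Milne that no negative binomial process is stationary, ergodic and orderly. The conjecture is true, even if counts are prescribed only on convex polytopes in dimension at least two, or on unions of two intervals of the line. It becomes false if they are prescribed only on intervals or on axis-parallel boxes. Finally, we characterize the stationary, ergodic, orderly processes whose counts lie in any finite-dimensional family with finite moments. Their counts have super-exponential tails, which excludes most of the standard overdispersed distributions.

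## 1 Introduction

Bayesian nonparametric models are often built by turning a classical distribution into a random measure. The Poisson and gamma distributions pass through this step intact: the resulting process gives every set a mass from the original family. A model with this property keeps its form when regions, vocabularies or time periods are split or merged. In the Poisson case the property also identifies the process (Rényi, 1967).

The negative binomial distribution is the usual model for overdispersed counts, and its position is less clear. Broderick et al. (2015) and Zhou et al. (2012) sought a process version of it for admixture and factor models. They obtained one by placing independent negative binomial counts on the atoms of a beta process. That process is conjugate to its prior, but its counts in general sets are not negative binomial (Heaukulani and Roy, 2016). This raises the question of which processes do have negative binomial counts in every set.

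Two constructions are classical. One is a compound Poisson process, which has coincident points. The other is a mixed Poisson process, which is not ergodic, so that its parameters cannot be learned from one realization. Diggle and Milne (1983) looked for a process with neither defect, and conjectured that "no stationary, ergodic, orderly negative binomial processes exist." We take this wording from Zografi and Xekalaki (2017), who treat the conjecture as open. We know of no later resolution.

Our first contribution is a classification. If a point process without fixed atoms has mean measure $\mu$ and negative binomial counts, then the variance of its count in $A$ is
$$\mu(A)\Big(1+c+\int_A g\,d\mu\Big).$$
We find exactly which constants $c$ and functions $g$ occur. The answer includes a hierarchical process that joins the two classical constructions, and processes with distinct points that are not Cox processes.

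Our second contribution is to settle the conjecture. Its form for all bounded Borel sets follows from the classification. In practice counts are taken in simple regions called *quadrats*, and we show that the answer depends on their shape. Convex polygons are enough to force the conjectured conclusion. For aligned rectangles there is an explicit counterexample.

Our third contribution shows that the obstruction is general. Adding finitely many parameters to the negative binomial family cannot remove it, as long as the moments stay finite.

Section 2 gives the background and a lemma used throughout. The classification is in Section 3, quadrat counts are in Section 4, and general families are in Section 5. Section 6 concludes. Appendix A gives corresponding results for gamma and beta masses, and the later appendices contain the proofs.

## 2 Random Measures

Let $\Psi$ be a complete separable metric space. All sets are Borel, and all random measures are finite on bounded sets. A random measure $\Lambda$ has *no fixed atoms* if $\Lambda\{x\}=0$ a.s. for each $x$. A *point process* is an integer-valued random measure. It is *simple* if all its atoms have mass one. We write $\mu(f)=\int f\,d\mu$.

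On $\mathbb R^d$, stationarity, ergodicity and mixing refer to translations, and $|A|$ is Lebesgue measure. A stationary point process $X$ is *orderly* if $\mathbb P(X([0,h)^d)\ge2)=o(h^d)$ as $h\to0$. At finite intensity this is equivalent to being simple. See Daley and Vere-Jones (2003, 2008) for this and the other standard facts on point processes used below.

### 2.1 Negative binomial distribution

For $m,\omega\ge0$, we write $N\sim\mathrm{NB}(m,\omega)$ if, for $s\in[0,1]$,
$$\mathbb E(1-s)^N=\exp\{-ms\,\phi(\omega s)\},\qquad \phi(u)=\frac{\log(1+u)}u=\int_0^1\frac{dy}{1+yu}.\tag{1}$$
The mean is $m$ and the variance is $m(1+\omega)$. The usual shape and probability parameters are $r=m/\omega$ and $b=\omega/(1+\omega)$. We include the Poisson case $\omega=0$.

The factorial cumulants are $\kappa_n=(n-1)!\,m\,\omega^{n-1}$. In particular,
$$\kappa_1\kappa_3=2\kappa_2^2.\tag{2}$$

### 2.2 Known constructions

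Let $\mu$ be a diffuse measure.

1. The *gamma-Poisson process* has independent increments and $X(A)\sim\mathrm{NB}(\mu(A),c)$. For $c>0$ its atoms have logarithmically distributed masses (see Zhou and Carin, 2015).
2. The *mixed Poisson process* has random intensity $G\mu$, where $G$ is gamma with mean one and variance $g$. It is simple, and $X(A)\sim\mathrm{NB}(\mu(A),g\mu(A))$ (Grégoire, 1984).
3. The process of Broderick et al. (2015) has independent counts with parameters $(r,b_k)$ at the atoms of a base measure. Given that measure, the total in a set has $\kappa_n=(n-1)!\,r\sum_k(b_k/(1-b_k))^n$. By the Cauchy–Schwarz inequality, (2) holds only if all the $b_k$ in the set are equal.

### 2.3 Thinning

Let $A_1,\dots,A_M$ be disjoint bounded sets with union $B$. For $a\in[0,1]^M$, put $f_a=\sum_i a_i1_{A_i}$. Given a random measure $\Lambda$ with diffuse part $\Lambda^{\rm diff}$, define
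$$\Lambda_a=\Lambda^{\rm diff}(f_a)+\sum_x\Lambda\{x\}\,1\{U_x<f_a(x)\},$$
where the $U_x$ are independent uniform marks on the atoms. Each atom is thus kept or discarded whole.

The following lemma lets us pass from a hypothesis about sets to an identity between polynomials in $a$. It is a version for random measures of the approximation of $[0,1]$-valued functions by indicators, familiar from Lyapunov's convexity theorem.

**Lemma 1.** *Suppose $\Lambda$ has no fixed atoms. There are nonrandom Borel functions $V_n:B\to[0,1]$, each with finitely many values, such that the sets*
$$S_n(a)=\{x\in B:V_n(x)<f_a(x)\}$$
*satisfy $\Lambda(S_n(a))\to\Lambda_a$ in distribution for every $a$. If $\Lambda(B)$ has finite moments of all orders, then all moments converge too.*

## 3 Classification and the beta process

### 3.1 A hierarchical construction

Take a nonzero diffuse measure $\mu$ that is finite on bounded sets, a constant $c\ge0$, and a bounded measurable function $g\ge0$. Let $\bar g$ be the essential supremum of $g$ under $\mu$, and define
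$$\beta(dx)=g(x)\,\mu(dx),\qquad \nu(dx)=(\bar g-g(x))\,\mu(dx),\qquad \Delta=\nu(\Psi).$$
We call $(\mu,c,g)$ *admissible* if
$$\Delta\le1+c.\tag{3}$$

Given an admissible triple with $\bar g=0$, let $X$ be the gamma-Poisson process. If $\bar g>0$, let $(y_k)$ be a Poisson process on $(0,1)$ with intensity $\bar g^{-1}y^{-1}dy$. These are the weights of a beta process (Hjort, 1990) with concentration one and mass $1/\bar g$. Put $v_k=y_k/(1+cy_k)$, and do the following independently for each $k$.

1. Draw a standard exponential variable $E_k$, and then a Poisson process of sites with intensity $E_kv_k\beta$.
2. With probability $v_k\Delta$, add one further site drawn from $\nu/\Delta$.
3. Give each site an independent geometric mass on $\{1,2,\dots\}$ with mean $1+cy_k$.

Let $X$ be the sum of all these atoms. Condition (3) ensures that $v_k\Delta\le1$.

### 3.2 The classification

**Theorem 2.**

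**Summary:** The construction above yields every possible system of negative binomial counts.

**Detailed:** *Let $X$ be a point process without fixed atoms that is not a.s. zero. Suppose $X(A)$ is negative binomial for every bounded $A$. Then there is an admissible triple $(\mu,c,g)$, unique up to $\mu$-null changes in $g$, such that*
$$X(A)\sim\mathrm{NB}\big(\mu(A),\,c+\beta(A)\big)\quad\text{for every bounded }A.\tag{4}$$
*Conversely, for every admissible triple, the process of Section 3.1 has no fixed atoms and satisfies (4).*

*The process $X$ is simple if and only if $c=0$. In that case $\mu$ and $g$ determine its law, which is that of Section 3.1.*

The proof is in Appendix C. We note three features of the answer.

First, a constant $g$ has $\Delta=0$, so every pair of constants $(c,g)$ is allowed. The two classical constructions are the cases $g=0$ and $c=0$. Under stationarity $g$ must be constant, and these pairs then give all the possible count laws.

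Second, there are simple processes other than the mixed Poisson process. Let $\mu$ be Lebesgue measure on $[0,1]$, let $c=0$, and let $g=w1_{[0,1/2]}$ with $w>0$. The counts are then Poisson in the right half, overdispersed in the left half, and negative binomial in every set. Such a process exists exactly when $w\le2$.

Third, when $c>0$ the count laws need not determine the process. Condition a gamma-Poisson process on having exactly one atom in each of two disjoint sets, and call the masses $J,J'$. Add a small $\epsilon$ to the probabilities of $(1,2),(2,3),(3,1)$, and subtract it from those of $(2,1),(3,2),(1,3)$. The laws of $J$, $J'$ and $J+J'$ do not change, so no count law changes.

## 4 Stationary processes and quadrat counts

### 4.1 Convex quadrats

For $d\ge2$, let $\mathcal Q_d$ be the class of compact convex polytopes in $\mathbb R^d$. Let $\mathcal Q_1$ be the class of unions of two bounded intervals. Lemma 1 does not apply to these classes, and the next result needs a different argument.

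**Theorem 3.**

**Summary:** The Diggle–Milne conjecture is true, and counts in $\mathcal Q_d$ suffice.

**Detailed:** *Let $X$ be a stationary point process on $\mathbb R^d$ with intensity $\lambda>0$. Suppose $X(A)$ is negative binomial for every $A\in\mathcal Q_d$. Then there are constants $c,g\ge0$ such that*
$$X(A)\sim\mathrm{NB}\big(\lambda|A|,\,c+g\lambda|A|\big),\qquad A\in\mathcal Q_d.$$
*If $X$ is orderly, then $c=0$. If $X$ is ergodic, then $g=0$. If it is both, all these counts are Poisson.*

### 4.2 Aligned quadrats

We now build a counterexample for a smaller class of regions. It is a Cox process driven by rectangular pulses, a type of random intensity familiar from rainfall models (Rodriguez-Iturbe et al., 1987). The work lies in choosing the law of the pulses.

Fix $\lambda,w>0$ and let $q=\min(d,2)$. Define measures on $(0,\infty)$ by
$$\pi_1(dy)=(y^2+2y+2)\,e^{-y}\,\frac{dy}y,\qquad \pi_2(dy)=(y^4+2y^2+4y+4)\,e^{-y}\,\frac{dy}y.$$
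For $x\in\mathbb R$ and $a\in(0,1)$, let $h_{x,a}=a\,1_{[x,\,x+(1-a)/a]}$.

Take a Poisson process of points $(y,x,a)\in(0,\infty)\times\mathbb R^d\times(0,1)^q$ with intensity
$$\frac\lambda w\,\pi_q(dy)\,dx\prod_{j\le q}a_j\,da_j.$$
Attach to each point the measure
$$wy\prod_{j\le q}h_{x_j,a_j}(u_j)\,du_j\prod_{j>q}\delta_{x_j}(du_j).$$
Let $\Lambda$ be the sum of these measures, and let $X$ be the Cox process directed by $\Lambda$.

**Theorem 4.**

**Summary:** The conjecture fails if counts are prescribed only on intervals or axis-parallel boxes.

**Detailed:** *The process $X$ is stationary, mixing and orderly. For every axis-parallel box $A$ with side lengths $\ell_1,\dots,\ell_d$,*
$$X(A)\sim\mathrm{NB}\Big(\lambda|A|,\ w\prod_{j\le q}\frac{\ell_j}{1+\ell_j}\Big).$$

On the line and in the plane, $\Lambda$ has a density, and $X$ has the continuous pair correlation function $1+(w/\lambda)\prod_j(1+|u_j|)^{-3}$.

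Both theorems are proved in Appendix D, and Table 1 collects the conclusions. Restricted classes of sets are also known to admit exceptional processes in the Poisson case (Goldman, 1967; Moran, 1976). Those examples reproduce the count laws of the Poisson process. The count laws in Theorem 4 belong to no process that is negative binomial on all bounded sets.

**Table 1.** Can a stationary, ergodic, orderly process have negative binomial counts, not all Poisson, on the given regions?

| Regions | Dimension | Answer |
|---|---|---|
| Bounded Borel sets | $d\ge1$ | No |
| Convex polytopes | $d\ge2$ | No |
| Unions of two intervals | $d=1$ | No |
| Axis-parallel boxes | $d\ge2$ | Yes |
| Intervals | $d=1$ | Yes |

## 5 General count families

One might respond to Theorem 3 by choosing a different or larger family of distributions. We call a point process *parametric* if, for some $k<\infty$, the laws of its counts in bounded sets lie in a countable union of families $\{P_\theta:\theta\in\Theta\}$ of the following kind: $\Theta\subset\mathbb R^k$, and each moment of $P_\theta$ is finite and locally Lipschitz in $\theta$.

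For a stationary $X$, let $\tau_t$ denote translation acting on functions of $X$, so that $\tau_t[X(A)]=X(A+t)$. An *eigenfunction* with frequency $\xi$ is a function $\chi$ of $X$ with $|\chi|=1$ and $\tau_t\chi=e^{i\langle\xi,t\rangle}\chi$. The eigenfunctions generate the *Kronecker $\sigma$-field* $\mathcal K$. It records the phases of any periodic patterns in $X$, and it is trivial if $X$ is mixing.

**Theorem 5.**

**Summary:** An ergodic, orderly process is parametric exactly when it has finitely many factorial cumulants given its periodic phases, and these involve finitely many frequencies.

**Detailed:** *Let $X$ be a stationary, ergodic, simple point process on $\mathbb R^d$. Then $X$ is parametric if and only if there are $N<\infty$ and eigenfunctions $\chi_1,\dots,\chi_J$ such that, for every bounded $A$,*
$$\mathbb E\big[(1+s)^{X(A)}\mid\mathcal K\big]=\exp\Big\{\sum_{n=1}^N s^nL_n(A)\Big\},\qquad s\ge0,\tag{5}$$
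*with each $L_n(A)$ in the linear span of $\chi_1,\dots,\chi_J$. In that case there are constants $K_A<\infty$ such that*
$$\mathbb P(X(A)\ge n)\le\exp\{-N^{-1}n\log n+K_An\},\qquad n\ge1.\tag{6}$$

Both features of (5) occur. Simple Poisson cluster processes with at most $N$ points per cluster give constant $L_n(A)$. The Cox process with intensity $1+\cos(\langle\xi,x\rangle+U)$, where $U$ is a uniform phase, gives a random $L_1(A)$.

By (5), $\log\mathbb E(1+s)^{X(A)}$ is finite and grows at most polynomially in $s$. So in a parametric process of this kind, *not even one* count can have an overdispersed negative binomial, Pólya–Aeppli, Delaporte, Poisson–inverse Gaussian, Poisson–lognormal or Neyman type A distribution.

The beta negative binomial distribution is the negative binomial with a beta-distributed parameter $b$. It has infinite moments and needs a separate argument.

**Proposition 6.** *Let $X$ be a simple point process without fixed atoms. If every count in a bounded set is negative binomial or beta negative binomial, then every such count is negative binomial.*

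Both results are proved in Appendix E.

**Comparison with Puig and Valero (2007).** These authors consider families that are continuously parameterized by their first few factorial cumulants. They show that closure under thinning and convolution forces the generalized Hermite laws of Milne and Westcott (1993). This is the closest precedent for Theorem 5, and those two operations guide our proof. Here closure is not assumed, and the parameterization is arbitrary. Ergodicity also does not give closure under convolution, which is why $\mathcal K$ appears.

**Comparison with Zografi and Xekalaki (2017).** These authors propose a process with beta negative binomial counts as an orderly substitute for a negative binomial process. Proposition 6 shows that it cannot be orderly. This can also be checked directly. In their model $r$ is proportional to $|A|$ and the beta parameters $\alpha,\theta$ are fixed. By (14) below, $\mathbb P(X(A)=2)/\mathbb P(X(A)=1)$ tends to $(1+\alpha)/(2(1+\alpha+\theta))>0$ as $|A|\to0$.

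## 6 Conclusions

We have classified the negative binomial count laws of point processes without fixed atoms, and the processes themselves in the simple case. For a stationary process with negative binomial counts on convex polygons, overdispersion can come only from coincident points or from a random overall intensity. On aligned rectangles it can also come from ordinary local clustering.

Three questions are not settled here. The first is the case of rectangles of all orientations, which lies between Theorems 3 and 4. The second is the classification in the presence of fixed atoms. The third is the form of Theorem 5 when moments may be infinite. There the discrete stable processes of Davydov et al. (2011) supply further finite-dimensional families.

## Appendix A: Connections

The negative binomial distribution is a gamma mixture of Poisson distributions, and the beta distribution is its conjugate prior. The classification question can be asked for these two distributions as well. We regard a constant as a gamma variable with scale zero.

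**Proposition 7.** *Let $\Lambda$ be a random measure without fixed atoms, not a.s. zero, whose mass in every bounded set is gamma distributed. Then $\Lambda(A)$ has mean $\mu(A)$ and scale $c+\beta(A)$, for a triple $(\mu,c,g)$ as in Section 3.1 with $\Delta\le c$. Every such triple occurs. If $\Lambda$ is a.s. diffuse, it has the law of $G\mu$ for a single gamma variable $G$.*

Consider an admixture model in which an individual's data form a Cox process with diffuse intensity $\sum_k\lambda_kF_k$. By Proposition 7, the counts can be negative binomial in every region of the data space only if the normalized intensity is nonrandom.

**Proposition 8.** *Let $P$ be a random probability measure without fixed atoms and with mean $\mu$. Suppose $P(A)$ has a beta distribution whenever $0<\mu(A)<1$. Then there is a single $\theta>0$ such that*
$$P(A)\sim\mathrm{Beta}\big(\theta\mu(A),\,\theta(1-\mu(A))\big)$$
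*for all such $A$. Moreover, $P$ is a.s. discrete.*

These are the one-dimensional laws of the Dirichlet process (Ferguson, 1973). In particular, no prior on densities has beta marginals on all sets.

## Appendix B: Proofs for Appendix A

**Proof of Proposition 7.** Let $\omega(A)$ be the scale of $\Lambda(A)$. For $t>0$, the Cox process directed by $t\Lambda$ has no fixed atoms and has counts $\mathrm{NB}(t\mu(A),t\omega(A))$. Theorem 2 at $t=1$ gives $\omega=c+\beta$. The triple for general $t$ is therefore $(t\mu,tc,g)$, and (3) gives $t\Delta\le1+tc$. Letting $t\to\infty$ gives $\Delta\le c$.

For the converse, use the gamma process if $\bar g=0$. If $c=0$, then $g$ is constant, and we use $G\mu$. Otherwise, run the construction of Section 3.1 with $v_k=1/c$ and with exponential masses of mean $cy_k$. For such a mass $J$,
$$v(1-\mathbb Ee^{-sJ})=\frac{sy}{1+csy}.$$
The calculation (9) below then gives $\mathbb Ee^{-s\Lambda(A)}=\exp\{-\mu(A)s\,\phi(s(c+\beta(A)))\}$, which is the required gamma transform.

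If $\Lambda$ is diffuse, its Cox process is simple. Then $c=0$, so $\Delta=0$ and $g$ is constant. By Theorem 2 the Cox process has the law of the mixed Poisson process. The law of a Cox process determines that of its directing measure. ∎

**Proof of Proposition 8.** We may take the metric to be bounded. The mean $m$, variance $V$ and third central moment $S$ of a beta variable satisfy
$$\big(m(1-m)+V\big)S=2V^2(1-2m).$$
This also holds for the constants $0$ and $1$.

Take a finite partition of $\Psi$. By Lemma 1 the identity holds for $P_a$. Here $m,V,S$ are polynomials in $a$, the mean $m$ is linear, and $V$ has degree at most two.

Let $R=m(1-m)+V$, a nonzero polynomial. Each irreducible factor of $R$ divides $V$ or $1-2m$. If it divides $V$, it also divides $m(1-m)$. Hence $R$ is a product of affine functions of $m$, and $V$ is a polynomial in $m$ of degree at most two. Since $V$ vanishes at $a=0$ and at $a=(1,\dots,1)$, it is a constant multiple of $m(1-m)$. Any two sets are unions of cells of one finite partition, so the constant is the same for all sets. Writing it as $1/(1+\theta)$ gives the first claim.

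Now take every $a_i=\epsilon$. By Lemma 1, $P_a\sim\mathrm{Beta}(\theta\epsilon,\theta(1-\epsilon))$, so $\mathbb E\sqrt{P_a}=O(\epsilon)$. Since $P_a\ge\epsilon P^{\rm diff}(\Psi)$, we get $\mathbb E\sqrt{P^{\rm diff}(\Psi)}=O(\sqrt\epsilon)$. Let $\epsilon\to0$. ∎

## Appendix C: Proofs for Sections 2 and 3

**Proof of Lemma 1.** Take nested finite partitions of $B$ that refine $(A_i)$ and separate points. At first let $V_n$ be random, with an independent uniform value on each cell of the $n$th partition. Let $\Lambda'$ be an independent copy of $\Lambda$. Since there are no fixed atoms, $\Lambda$ and $\Lambda'$ a.s. share no atom.

Condition on $\Lambda$ and $\Lambda'$. The variable $\Lambda^{\rm diff}(S_n(a))$ has mean $\Lambda^{\rm diff}(f_a)$. Its variance is at most $\sum_C\Lambda^{\rm diff}(C)^2$, summed over the cells. This sum decreases to the product mass of the diagonal, which is zero. The same holds for $\Lambda'$.

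Any finite set of atoms of $\Lambda+\Lambda'$ eventually occupies distinct cells, and those atoms are then selected independently. The remaining atoms can be made to have arbitrarily small total mass. Hence $(\Lambda(S_n(a)),\Lambda'(S_n(a)))$ converges in distribution to a pair of independent copies of $\Lambda_a$.

Put $Z_n=\mathbb E[e^{-s\Lambda(S_n(a))}\mid V_n]$ and $z=\mathbb Ee^{-s\Lambda_a}$. We have shown that $\mathbb EZ_n\to z$ and $\mathbb EZ_n^2\to z^2$. So $Z_n\to z$ in $L^2$. Along a subsequence, the convergence holds a.s. for all rational $a$ and rational $s>0$. Fix a realization of this subsequence for which it holds.

Both $Z_n$ and $z$ are monotone in $s$ and in each $a_i$, and $z$ is continuous. The convergence therefore extends to all $a$ and $s$. The claim about moments follows from $\Lambda(S_n(a))\le\Lambda(B)$. ∎

**Proof of Theorem 2.** The mean measure $\mu$ is diffuse and finite on bounded sets.

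*Step 1: the variance.* Fix a bounded $B$ with $\mu(B)>0$, and a partition $A_1,\dots,A_M$ of $B$. By Lemma 1, $X_a$ is a limit of negative binomial variables with converging moments. So it is negative binomial.

Its factorial cumulants are polynomials in $a$. The first two are
$$\kappa_1=\mu(f_a),\qquad\kappa_2=\sigma(f_a)+C(f_a,f_a),$$
where
$$\sigma(f)=\mathbb E\sum_xX\{x\}(X\{x\}-1)f(x),$$
$$C(f,f')=\mathbb E\sum_{x\ne x'}X\{x\}X\{x'\}f(x)f'(x')-\mu(f)\mu(f').$$
Identity (2) holds on $[0,1]^M$, so it is an identity of polynomials. The nonzero linear form $\kappa_1$ is irreducible and divides $\kappa_2^2$. It therefore divides $\kappa_2$:
$$\kappa_2=\mu(f_a)\Big(c+\sum_ia_i\beta_i\Big).$$

The linear terms give $\sigma(A_i)=c\mu(A_i)$, so $c=\sigma(B)/\mu(B)\ge0$. Polarizing the quadratic terms gives $\beta_i=\beta(A_i)$, where
$$\beta(A)=\frac{2C(1_A,1_B)}{\mu(B)}-\frac{\mu(A)\,C(1_B,1_B)}{\mu(B)^2}.$$
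Thus $c$ and $\beta$ do not depend on the partition, and $\beta$ is a signed measure on $B$ that vanishes on $\mu$-null sets.

When $\mu(A)>0$ we have $c=\sigma(A)/\mu(A)$ and $\beta(A)=C(1_A,1_A)/\mu(A)$. So neither depends on $B$. Put $g=d\beta/d\mu$. This proves (4). Since $\mu$ is diffuse, (4) determines $c$ through sets of small measure, and then determines $\beta$. Also, $c=0$ if and only if $\sigma=0$, which holds if and only if $X$ is simple.

Let $X^*$ be the simple process formed by the locations of the atoms of $X$. Computing $\mathbb P(X_a=0)$ from (1) gives
$$\mathbb E\prod_{x\in X^*}(1-f_a(x))=\exp\{-\mu(f_a)\,\phi(c+\beta(f_a))\}.\tag{7}$$

The next two steps use Pringsheim's theorem: a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$.

*Step 2: $g\ge0$.* Suppose that $\beta(A)=-b<0$, and let $m=\mu(A)>0$. By (4), $c\ge b>0$. Taking $f_a=(1-z)1_A$ in (7) gives
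$$F(z):=\mathbb Ez^{X^*(A)}=\exp\{-m(1-z)\,\phi(c-b+bz)\},\qquad0\le z\le1.$$
The right side is real analytic on $(z_0,\infty)$, where $z_0=-(1+c-b)/b<0$. By Pringsheim's theorem, $F$ is entire.

Just to the right of $z_0$ we have
$$\log F(z)=e(z)\log(b(z-z_0)),\qquad e(z)=-\frac{m(1-z)}{c-b+bz}.$$
The function $e$ is analytic at $z_0$, and $e'(z_0)=mc\ne0$. Differentiation gives
$$\log(b(z-z_0))=\frac1{e'(z)}\Big(\frac{F'(z)}{F(z)}-\frac{e(z)}{z-z_0}\Big).$$
The right side is meromorphic at $z_0$. The left side is unbounded there but grows more slowly than any pole. This contradiction shows that $\beta\ge0$.

*Step 3: the inequality.* Take $A\subset B$ with $\beta(A)>0$, and put $f_a=1_B-z1_A$ in (7). This gives
$$\mathbb E\big[z^{X^*(A)};\,X^*(B\setminus A)=0\big]=\exp\big\{-(\mu(B)-z\mu(A))\,\phi\big(c+\beta(B)-z\beta(A)\big)\big\}.$$
The right side is real analytic on $[0,z_1)$, where $z_1=(1+c+\beta(B))/\beta(A)$. By Pringsheim's theorem the identity holds on that whole interval. The right side is therefore positive and nondecreasing there.

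The factor $\phi$ tends to $+\infty$ as $z\uparrow z_1$. If $\mu(B)>z_1\mu(A)$, the right side would tend to zero. Hence
$$\frac{\beta(A)}{\mu(A)}\,\mu(B)-\beta(B)\le1+c.\tag{8}$$
Let $\bar g_B$ be the essential supremum of $g$ on $B$. Taking the supremum over $A$ in (8) gives $\int_B(\bar g_B-g)\,d\mu\le1+c$. This is also trivially true if $\beta(B)=0$.

For a fixed $B_0\subset B$ with $\mu(B_0)>0$, it follows that $\bar g_B\,\mu(B_0)\le1+c+\beta(B_0)$. So $g$ is essentially bounded. Letting $B\uparrow\Psi$ gives (3), by monotone convergence.

*Step 4: existence.* We may assume $\bar g>0$. Consider a component of Section 3.1 with weight $y$, and let $v=y/(1+cy)$. Its geometric masses $J$ satisfy
$$\rho:=v\big(1-\mathbb E(1-s)^J\big)=\frac{sy}{1+csy}.$$
If $N$ is the count of this component in $A$, then
$$\mathbb E(1-s)^N=\frac{1-\rho\,\nu(A)}{1+\rho\,\beta(A)}.$$
The numerator comes from the extra site, and the denominator from the mixed Poisson sites. Since $\beta+\nu=\bar g\mu$, Campbell's theorem gives
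$$-\log\mathbb E(1-s)^{X(A)}=\int_0^1\frac{\rho\,\mu(A)}{1+\rho\,\beta(A)}\,\frac{dy}y=\mu(A)\int_0^1\frac{s\,dy}{1+sy(c+\beta(A))}.\tag{9}$$
By (1) this is (4). In particular, $X$ is finite on bounded sets and has no fixed atoms.

Finally, the law of a simple point process is determined by the probabilities $\mathbb P(X(A)=0)$. This gives uniqueness when $c=0$. ∎

## Appendix D: Proofs for Section 4

**Proof of Theorem 3.** Counts in bounded sets have all moments. Let $C_2,C_3$ be the factorial cumulant measures, so that $X(A)$ has $\kappa_n=C_n(A^n)$. Let $T$ be the symmetrization of the signed measure
$$\lambda\,\mathrm{Leb}\otimes C_3-2\,C_2\otimes C_2$$
on $(\mathbb R^d)^4$. It has finite variation on bounded sets. By (2), $T(A^4)=0$ for all $A\in\mathcal Q_d$.

*Step 1: localization.* Let $U_1,\dots,U_4$ be disjoint closed balls. If $d\ge2$, assume also that whenever $x_i\in U_i$, all four points are extreme points of their convex hull. We claim that $T$ vanishes on all Borel subsets of $U_1\times\dots\times U_4$.

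Suppose $d\ge2$, and take a box $B$ containing the balls. The sets $A^4$, for polytopes $A\subset B$, form with the empty set a $\pi$-system containing $B^4$. So $T$ vanishes on the $\sigma$-field $\mathcal G$ that they generate.

Intersecting $B$ with half-spaces shows that each function $\max_i\langle u,x_i\rangle$ on $B^4$ is $\mathcal G$-measurable. Hence the convex hull map $H$ is $\mathcal G$-measurable for the Hausdorff metric.

For compact sets $K_i\subset U_i$, the set $H(K_1\times\dots\times K_4)$ is compact, so its preimage lies in $\mathcal G$. A quadruple with one of these hulls must consist of the four extreme points. The preimage is therefore the disjoint union of the 24 permuted copies of $K_1\times\dots\times K_4$. By symmetry, $T(K_1\times\dots\times K_4)=0$. Such products generate the Borel sets, and the claim follows.

Now suppose $d=1$. Order the $U_i$ from left to right, and take intervals $I_i\subset U_i$. Let $G$ be the union of the gap between $I_1,I_2$ and the gap between $I_3,I_4$. For every $S\subset\{1,2,3,4\}$, the set $A_S=G\cup\bigcup_{i\in S}I_i$ belongs to $\mathcal Q_1$. Thus
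$$24\,T(I_1\times\dots\times I_4)=\sum_S(-1)^{|S|}\,T(A_S^4)=0,$$
and the claim follows again.

Let $f_i$ be bounded functions supported in $U_i$ with $\int f_i=0$. Put $c_{ij}=C_2(f_i\otimes f_j)$, which equals $\mathbb E[X(f_i)X(f_j)]$ for $i\ne j$. In $T(f_1\otimes\dots\otimes f_4)$, every term containing $C_3$ has a factor $\int f_i$. Therefore
$$c_{12}c_{34}+c_{13}c_{24}+c_{14}c_{23}=0.\tag{10}$$

*Step 2: positivity.* Fix $u\ne0$. Let $f_1,f_2$ be bounded, with integral zero, and supported in the balls of radius $|u|/4$ about $0$ and $u$ respectively. We show that $c_{12}=0$.

If $d\ge2$, take $v\perp u$ with $|v|=|u|$. If $d=1$, take $v=2u$. For each integer $j\ge1$, the balls of radius $|u|/4$ about $0,u,jv,u+jv$ satisfy the hypothesis of Step 1. For $d\ge2$, this is because each of the four functionals $\langle\pm u\pm v,\cdot\rangle$ strictly separates one ball from the other three.

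Let $X'$ be an independent copy of $X$. Write $f^{(j)}=f(\cdot-jv)$, and set
$$W_j=X(f_1^{(j)})\,X'(f_2^{(j)})+X(f_2^{(j)})\,X'(f_1^{(j)}).$$
Apply (10) with $f_3=f_1^{(j)}$ and $f_4=f_2^{(j)}$. By stationarity $c_{34}=c_{12}$, so
$$\mathbb E[W_0W_j]=2(c_{13}c_{24}+c_{14}c_{23})=-2c_{12}^2,\qquad j\ge1.$$
It follows that
$$0\le\mathbb E\Big(\sum_{j=1}^nW_j\Big)^2=n\,\mathbb EW_0^2-2n(n-1)\,c_{12}^2.$$
Letting $n\to\infty$ gives $c_{12}=0$.

*Step 3: the covariance.* By stationarity there is an even, locally finite signed measure $\gamma$ such that
$$C_2(f\otimes f')=\iint f(x)f'(x+z)\,dx\,\gamma(dz).$$
In Step 2, take $f_1=\partial_i\psi_1$ and $f_2=\partial_j\psi_2$, with $\psi_1,\psi_2$ smooth and supported in the two balls. Let $\psi_1$ run through an approximate identity. We obtain $\int\partial_i\partial_j\psi_2\,d\gamma=0$.

So all second distributional derivatives of $\gamma$ vanish off the origin, and $\gamma$ has a locally affine density there. For $d\ge2$, the set $\mathbb R^d\setminus\{0\}$ is connected. The density is then affine and even, and hence constant. For $d=1$, it has the form $k_0+k_1|z|$. The covariance of $X([0,1])$ and $X([t,t+1])$ equals $k_0+k_1t$ for $t>1$. It is bounded in $t$, so $k_1=0$.

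Thus $\gamma=c\lambda\,\delta_0+g\lambda^2\,\mathrm{Leb}$ for some constants $c,g$. For every bounded $A$,
$$\operatorname{Var}X(A)=\lambda|A|\,(1+c+g\lambda|A|).$$
The atom $c\lambda$ is the intensity of $\sum_xX\{x\}(X\{x\}-1)\delta_x$. It is nonnegative, and it is zero if $X$ is simple. The constant $g$ is the limit of $\operatorname{Var}(X(A)/(\lambda|A|))$ along growing cubes. It is nonnegative, and by the mean ergodic theorem it is zero if $X$ is ergodic. ∎

**Proof of Theorem 4.** Let $I$ be an interval of length $\ell>0$. Put $\omega=\ell/(1+\ell)$ and $H(x,a)=\int_Ih_{x,a}$.

For $t>0$, the inequality $H>t$ requires $t/\ell<a<1-t$. For such $a$, it holds on a set of $x$ of length $\ell+(1-a-2t)/a$. Hence
$$\iint1\{H>t\}\,dx\,a\,da=\int_{t/\ell}^{1-t}\big[(\ell a-t)+(1-t-a)\big]\,da=\frac\ell{2\omega}\Big(1-\frac t\omega\Big)^2$$
for $t<\omega$, and the left side is zero for $t\ge\omega$. Integrating against $nt^{n-1}dt$ gives
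$$\iint H^n\,dx\,a\,da=\frac{\ell\,\omega^{n-1}}{(n+1)(n+2)},\qquad n\ge1.$$

The moments of the two mixing measures are
$$\int y^n\,d\pi_1=(n+1)!+2\,n!+2(n-1)!=(n-1)!\,(n+1)(n+2),$$
$$\int y^n\,d\pi_2=(n+3)!+2\int y^n\,d\pi_1=(n-1)!\,(n+1)^2(n+2)^2.$$
Each coordinate $j>q$ contributes a factor $\ell_j$. By Campbell's theorem, the $n$th cumulant of $\Lambda(A)$ is therefore
$$(n-1)!\,\lambda|A|\Big(w\prod_{j\le q}\frac{\ell_j}{1+\ell_j}\Big)^{n-1}.$$
These are the cumulants of a gamma distribution, which is determined by its moments. So $X(A)$ has the stated law.

The measure $\Lambda$ is a countable sum of diffuse measures, so $X$ is simple and hence orderly. Each pulse produces a finite cluster, and the pulses with nonempty clusters have intensity at most $\lambda$. Thus $X$ is a stationary Poisson cluster process. Every such process is mixing (Westcott, 1971). ∎

## Appendix E: Proofs for Section 5

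Consider a sequence of polynomials in finitely many variables. We say it has *rank at most $k$* if every $(k+1)\times(k+1)$ minor of its Jacobian vanishes identically. We say the same of a formal power series in $s$ whose coefficients form such a sequence.

This property is preserved by polynomial substitution of the variables, by coefficientwise limits of bounded degree, and by passing to polynomials in the terms of the sequence.

**Proof of Theorem 5.** Suppose (5) holds. The law of $X(A)$ is then determined by the finitely many coefficients of the $L_n(A)$, and its moments are polynomials in those coefficients. So $X$ is parametric. The $L_n(A)$ are bounded, and Markov's inequality with $1+s=n^{1/N}$ gives (6).

Now suppose that $X$ is parametric with $k$ parameters.

*Step 1: a rank bound.* For disjoint bounded sets $A_1,\dots,A_M$, we claim that
$$\mathbb E\prod_i(1+sa_i)^{X(A_i)}=\sum_ns^n\,\mathbb E\binom{X_a}n\tag{11}$$
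has rank at most $k$ in $a$. The equality holds for $a\in[0,1]^M$ because $X$ is simple.

Suppose not. Then there are orders $n_0,\dots,n_k$ and a closed $(k+1)$-dimensional ball $D\subset(0,1)^M$ on which
$$\Phi(a)=\Big(\mathbb E\binom{X_a}{n_j}\Big)_{j=0}^k$$
is a diffeomorphism onto its image in $\mathbb R^{k+1}$.

Take $V_n$ and $S_n$ from Lemma 1. The functions $\mathbb E\binom{X(S_n(a))}{n_j}$ are monotone in each $a_i$ and converge to a continuous limit. They therefore converge uniformly on the cube.

Let $\zeta(x)$ be the fractional part of the first coordinate of $x$, and put
$$S_n'(a)=\{x\in B:V_n(x)+\zeta(x)/n<f_a(x)\}.$$
For $a\in D$ and large $n$, this set lies between $S_n(a-n^{-1}\mathbf1)$ and $S_n(a)$. The level sets of $V_n+\zeta/n$ are Lebesgue null. Hence the maps
$$\Phi_n(a)=\Big(\mathbb E\binom{X(S_n'(a))}{n_j}\Big)_{j=0}^k$$
are continuous and converge uniformly to $\Phi$ on $D$.

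By Brouwer's fixed point theorem, a continuous map within $\epsilon$ of the identity on a ball of radius $2\epsilon$ covers the concentric ball of radius $\epsilon$. Applied to $\Phi_n\circ\Phi^{-1}$, this shows that $\Phi_n(D)$ contains a ball for large $n$. But $\Phi_n(D)$ lies in a countable union of locally Lipschitz images of subsets of $\mathbb R^k$, which is a null set in $\mathbb R^{k+1}$. This contradiction proves the claim.

*Step 2: distant translates.* There are $t_n$ with $|t_n|\to\infty$ such that $\tau_{t_n}\to\mathbb E[\,\cdot\mid\mathcal K]$ in the weak operator topology of $L^2$. This is a standard consequence of the decomposition of Koopman and von Neumann (1932), and we recall the reason.

The eigenfunctions span a dense subspace of $L^2(\mathcal K)$. Any finitely many of them are nearly fixed by $\tau_t$ on a set of $t$ of positive lower density. If $Y\perp L^2(\mathcal K)$, its spectral measure has no atoms. Wiener's lemma then shows that $\{t:|\mathbb E[Z\,\tau_tY]|>\epsilon\}$ has density zero for each $Z\in L^2$. A diagonal argument in the separable space $L^2$ gives the sequence.

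Taking one limit at a time, we find for $Y_1,\dots,Y_R\in\bigcap_{p<\infty}L^p$ that
$$\lim_{n_1\to\infty}\cdots\lim_{n_R\to\infty}\mathbb E\prod_l\tau_{t_{n_l}}Y_l=\mathbb E\prod_l\mathbb E[Y_l\mid\mathcal K].\tag{12}$$

Define $L_n(A)$ for all $n\ge1$ by the identity of formal power series
$$\sum_{n\ge0}s^n\,\mathbb E\Big[\binom{X(A)}n\Bigm|\mathcal K\Big]=\exp\Big\{\sum_{n\ge1}s^nL_n(A)\Big\}.$$
Each $L_n(A)$ is real and $\mathcal K$-measurable, and has all moments. Also $\tau_tL_n(A)=L_n(A+t)$. Let $\mathcal L_n$ be the real span of the $L_n(A)$, closed under simultaneous convergence in all $L^p$ with $p<\infty$.

Take any bounded sets $A_1,\dots,A_M$. Apply Step 1 to $R$ distant translates of each $A_i$, with variables $a_{i1},\dots,a_{iR}$. By (12), the series
$$\mathbb E\exp\Big\{\sum_ns^n\sum_ip_{in}L_n(A_i)\Big\},\qquad p_{in}=\sum_{l=1}^Ra_{il}^n,$$
has rank at most $k$ in $a$.

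Its first $R$ coefficients involve only the $p_{in}$ with $n\le R$. These power sums are local coordinates wherever the $a_{il}$ are distinct, by the Vandermonde determinant. Since $R$ is arbitrary, the rank bound holds with the $p_{in}$ as free variables.

Linear substitution and passage to limits now show that, for any $Y_j\in\mathcal L_{n_j}$,
$$\mathbb E\exp\Big\{\sum_{j=0}^kp_js^{n_j}Y_j\Big\}\quad\text{has rank at most }k\text{ in }(p_0,\dots,p_k).\tag{13}$$

*Step 3: finitely many orders.* Suppose that infinitely many $\mathcal L_n$ are nonzero. Choose nonzero $Y_j\in\mathcal L_{n_j}$ for $0\le j\le k$, with $n_{j+1}>2n_j$.

In (13), the coefficient of $s^{2n_j}$ depends only on $p_0,\dots,p_j$. It contains the nonzero term $\frac12p_j^2\,\mathbb EY_j^2$. These $k+1$ coefficients therefore have a triangular Jacobian whose diagonal entries are nonzero polynomials. This contradicts (13). So there is $N$ such that $\mathcal L_n=0$ for all $n>N$.

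*Step 4: finitely many frequencies.* By ergodicity, each eigenspace is one-dimensional. Fix $n$. Say that a frequency $\xi$ *occurs* if its eigenfunction $\chi$ satisfies $\mathbb E[Y\bar\chi]\ne0$ for some $Y\in\mathcal L_n$. Multiplying $\chi$ by a constant, we may make this expectation positive.

By the mean ergodic theorem, the averages of $e^{-i\langle\xi,t\rangle}\tau_tY$ over growing cubes converge in $L^2$ to $\mathbb E[Y\bar\chi]\,\chi$. So do suitable Riemann sums. These sums are bounded in every $L^p$, so they converge in every $L^p$ by interpolation. Taking real parts gives $\operatorname{Re}\chi\in\mathcal L_n$.

Suppose that infinitely many frequencies occur. Choose $\xi_0,\dots,\xi_k$ among them so that $\sum_je_j\xi_j\ne0$ for every nonzero integer vector $e$ with all $|e_j|\le2k+2$. This is possible because each successive choice excludes only finitely many values.

For such $e$ we have $\mathbb E\prod_j\chi_j^{e_j}=0$. Up to order $2k+2$, the variables $Y_j=\operatorname{Re}\chi_j$ thus have the joint moments of independent copies of $\cos U$, where $U$ is a uniform phase. For $1\le r\le k+1$, the cumulant of order $2r$ of $\sum_jp_jY_j$ is therefore
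$$b_r\sum_jp_j^{2r},$$
where $b_r$ is the cumulant of order $2r$ of $\cos U$.

Every $b_r$ is nonzero. Indeed, $\mathbb Ee^{t\cos U}=\prod_l(1+t^2/z_l^2)$, where the $z_l$ are the positive zeros of the Bessel function $J_0$. This gives $b_r=(2r)!\,(-1)^{r-1}r^{-1}\sum_lz_l^{-2r}$.

These $k+1$ cumulants have a nonzero Jacobian determinant, again by Vandermonde. They are polynomials in the coefficients of (13), taken with every $n_j=n$. This contradicts (13).

Hence each of $\mathcal L_1,\dots,\mathcal L_N$ lies in the span of finitely many eigenfunctions, and (5) holds as an identity of formal series. Its right side is entire in $s$. By monotone convergence, it holds numerically for $s\ge0$. ∎

**Proof of Proposition 6.** Let $(p_n)$ be the beta negative binomial law with shape $r$ and $b\sim\mathrm{Beta}(\alpha,\theta)$. It is a Poisson mixture with mixing variable $G_rG_\alpha/G_\theta$, formed from independent standard gamma variables. It satisfies
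$$\frac{p_{n+1}}{p_n}=\frac{(n+r)(n+\alpha)}{(n+1)(n+r+\alpha+\theta)}.\tag{14}$$
So every count law of $X$ satisfies a recurrence
$$(n+1)(q_0n+q_1)\,p_{n+1}=(q_0n^2+q_2n+q_3)\,p_n,$$
with $q_i\ge0$, $\sum_iq_i=1$ and $q_1\ge q_2$. The negative binomial laws have $q_0=0$.

Suppose that some $X(A)$ is beta negative binomial with parameters $(r,\alpha,\theta)$. Let $(p_n')$ be the law of its thinning by $1/2$. This law has full support and some infinite moments. By Lemma 1 it is a limit of count laws of $X$. Along a subsequence their vectors $q$ converge, and $(p_n')$ satisfies the limiting recurrence.

Suppose the limit has $q_0=0$. There are three cases.

- If $q_1=0$, then $q_3=1$, and every $p_n'$ is zero.
- If $q_1=q_2>0$, then $np_n'$ is nondecreasing, so $(p_n')$ is not summable.
- If $q_1>q_2$, then the tail is geometrically bounded, so all moments are finite.

Each case is impossible, so $q_0>0$.

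The parameters of the approximating laws are then bounded. After passing to a further subsequence, $(p_n')$ satisfies (14) for some finite $r',\alpha',\theta'\ge0$. Full support gives $r'\alpha'>0$. Summability gives $\theta'>0$, since $p_n'$ is of order $n^{-1-\theta'}$.

A Poisson mixture determines its mixing law. So $\frac12G_rG_\alpha/G_\theta$ and $G_{r'}G_{\alpha'}/G_{\theta'}$ have the same distribution. Comparing the orders at which their moments become infinite gives $\theta=\theta'$. Comparing moments of order $t\in(0,\theta)$ then gives
$$2^{-t}=\text{const}\cdot\frac{\Gamma(r'+t)\,\Gamma(\alpha'+t)}{\Gamma(r+t)\,\Gamma(\alpha+t)}.$$
By analytic continuation this holds for all $t>0$. The right side is asymptotic to a constant times a power of $t$, while the left side decays exponentially. This is a contradiction. ∎
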